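# Distributed estimation over switching networks with transient time of order $N^{4/3}$

Claude

*Autonomous unpublished manuscript*

In this paper, a randomized distributed algorithm is proposed for heterogeneous linear models observed by $N$ sensors. The graphs may be directed and may switch at every step. They are assumed to be deterministic and strongly connected over every $B$ steps, with doubly stochastic weights whose diagonal and nonzero entries are at least $\eta$. The algorithm uses weighted averaging, max-consensus and flooding. It needs $N,B,\eta$ up to constant factors, and the number of real variables a sensor stores and sends is independent of $N$. It computes network sums with mean square error decaying like $e^{-n/\tau}$, where $\tau=8B\eta^{-1/3}N^{4/3}$, against the classical time constant of order $BN^2/\eta$. Under moment bounds, orthogonal noise terms and collective excitation, every sensor matches centralized least squares in probability after a time of order $\tau$. When each sensor is excited on its own, a variant has mean square error $O((Nn)^{-1}+n^{-7/4})$ uniformly in $N$. The exponent $4/3$ is shown to be optimal among estimators that read a standard consensus recursion through successive network-wide broadcasts.

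## 1. Introduction

The purpose of cooperation in a sensor network is to give each sensor the accuracy of the pooled data. With $N$ sensors and $n$ observations at each, this accuracy is of order $(Nn)^{-1/2}$. The time needed to reach it is called the transient time, and it determines whether a large network is useful within a given horizon.

Lei and Chen [1] proved strong consistency of a distributed estimator for heterogeneous time-varying models over deterministically switching graphs. Their algorithm averages the estimates of neighbors and runs a max-consensus on a truncation counter. They observed numerically that convergence slows as $N$ grows, and left the convergence rate open. For fixed $N$, asymptotic efficiency is established in [2, 3], and consistency under weak excitation in [4]. Transient times on fixed graphs are studied in [5].

On switching graphs the basic obstacle is the cost of averaging. The standard iteration has a time constant of order $N^2$ [6], and this is optimal for a broad class of memoryless iterations [7]. Order $N$ is attainable on fixed undirected graphs [8], and acceleration is possible on slowly varying ones [9]; see [10] for a survey. In distributed computing, forwarding all data with short messages takes $O(N^2)$ rounds [11], and network coding saves a logarithmic factor [12]. These two bounds allow the graphs to react to the algorithm. For graphs fixed in advance, the faster protocols of [13, 14] need a central coordinator or some persistence of the links. To our knowledge, no bound $O(N^{2-\epsilon})$ was known for distributed averaging with short messages over arbitrary jointly connected graph sequences, even of bounded degree.

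Here we obtain such a bound from the two operations that appear in [1]. Sensor $i$ observes $Y_{i,k}$ and $H_{i,k}$, related by

$$Y_{i,k}=H_{i,k}\theta^*+v_{i,k},\qquad H_{i,k}\in\mathbb R^{d_i\times M},\quad k\ge1. \tag{1}$$

Each sensor keeps a residual, which represents data not yet entered in a common total, and averages it with its neighbors. Once every $NB$ steps a random sensor is elected by max-consensus. It transfers to the common total a multiple of its residual, and the multiple is very large, of order $N^{2/3}$. In expectation this damps all residuals at once. It also creates a spike of the opposite sign at the elected sensor. We show that averaging disperses these spikes fast enough on every admissible graph sequence.

Several tools are borrowed. Sampling by extremal random keys is classical, see [15]. Keeping the unreported part of a signal as a residual is the principle of error feedback [16]. Our dispersion bound combines an energy inequality of [6] with Nash's method, which was developed for time-inhomogeneous chains in [17]. The new ingredients are the over-relaxed transfer and its analysis.

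Section 2 gives the algorithm and the convergence theorems. Section 3 studies the transition matrices and Section 4 the residuals. The theorems are proved in Section 5, lower bounds are given in Section 6, and Section 7 concludes.

We use the following notation. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, $A^+$ is the pseudoinverse, $e_i$ is the $i$th unit vector, and $\mathbf 1$ is the vector of ones. The letter $C$ denotes absolute constants. Step $k$ leads from time $k$ to time $k+1$ and uses a nonnegative matrix $W(k)=[\omega_{ij}(k)]$ of order $N\ge2$. The edge $(j,i)$ is present, and $i$ hears $j$, when $\omega_{ij}(k)>0$. We put $\Phi(k,s)=W(k-1)\cdots W(s)$ for $k>s$, and $\Phi(s,s)=I$.

## 2. Distributed estimation algorithm

### 2.1. Assumptions

The network satisfies the following condition.

**C1** (a) The matrices $W(k)$ are deterministic and doubly stochastic.

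(b) All diagonal entries and all nonzero entries of $W(k)$ are at least $\eta>0$.

(c) The edges of any $B$ consecutive steps form a strongly connected digraph.

For the estimation results we impose a condition on the data.

**C2** For all $i,k$, we have $E\|H_{i,k}^TH_{i,k}\|^2\le\Lambda^2$ and $E\|H_{i,k}^Tv_{i,k}\|^2\le\sigma^2$, where $\sigma>0$. Moreover,
$$E[(H_{i,k}^Tv_{i,k})^T(H_{j,l}^Tv_{j,l})]=0\quad\text{for }(i,k)\ne(j,l).$$

Throughout, the random keys drawn by the algorithms are independent of one another and of all data.

**Remark 1.** C1 is weaker than the network condition of [1], because no particular edge has to recur. C2 requires neither independence nor stationarity of the regressors. Its orthogonality part holds if the regressors are predictable and the noises are martingale differences that are conditionally uncorrelated across sensors.

### 2.2. Equivalent problem

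The centralized least squares estimate is $\theta_n^{LS}=S_n^+b_n$, where
$$[S_n,\ b_n]=\sum_{k=1}^n\sum_{i=1}^N H_{i,k}^T[H_{i,k},\ Y_{i,k}].$$
It is therefore enough to track a sum. Suppose that sensor $i$ receives an input $u_{i,k}$ in a fixed Euclidean space at each time $k\ge0$. The sensors want to approximate
$$U_n=\sum_{k=0}^n\sum_{i=1}^Nu_{i,k}.$$
Average consensus corresponds to inputs that vanish for $k\ge1$. Estimation corresponds to

$$u_{i,0}=0,\qquad u_{i,k}=H_{i,k}^T[H_{i,k},\ Y_{i,k}]\quad(k\ge1). \tag{2}$$

### 2.3. Algorithm

Choose an integer $L$ and a gain $g$ such that

$$L\ge NB,\qquad 0<g\le\tfrac18\eta^{1/3}N^{2/3}, \tag{3}$$

and set
$$\alpha=g/N\le1/8,\qquad \tau=L/\alpha.$$
The extreme choices in (3) give $\tau=8B\eta^{-1/3}N^{4/3}$.

Slot $t\ge0$ consists of the steps $tL,\dots,(t+1)L-1$. By C1(c), information that is always relayed reaches at least one new sensor every $B$ steps, until all have it. Hence it reaches everyone within a slot. Three operations run in parallel.

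*Election.* At time $tL$ each sensor draws a key uniformly from $[0,1]$. During slot $t$ it relays the largest of these keys that it has seen. At time $(t+1)L$, almost surely exactly one sensor finds that its own key is the largest. Call it $\pi_{t+1}$. The variables $\pi_1,\pi_2,\dots$ are independent and uniform.

*Averaging.* The residuals start from $r_{i,0}=u_{i,0}$ and follow

$$r_{i,k+1}=\sum_j\omega_{ij}(k)\,(1-gI_{j,k})\,r_{j,k}+u_{i,k+1}. \tag{4}$$

Here $I_{j,k}=1$ if $k=tL$ and $j=\pi_t$ for some $t\ge1$, and $I_{j,k}=0$ otherwise. The sender $j$ applies the factor $1-gI_{j,k}$.

*Announcement.* The amount $a_t=g\,r_{\pi_t,tL}$ removed in (4) is flooded during slot $t$. At time $(t+1)L$ every sensor adds it to its total.

At time $n$ all sensors thus hold the same total

$$\hat U_n=\sum_{s=1}^{\lfloor n/L\rfloor-1}a_s. \tag{5}$$

A message contains one key, one residual and at most one announcement. For the inputs (2), write $\hat U_n=[\hat S_n,\hat b_n]$. The estimate at every sensor is $\theta_n=\hat S_n^+\hat b_n$.

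### 2.4. Convergence theorems

**Theorem 2.** *Assume C1 and (3). Let the $u_{i,0}$ be arbitrary deterministic values, and let $u_{i,k}=0$ for $k\ge1$. Then for all $n\ge0$,*
$$E\Big\|\frac{\hat U_n}N-\frac1N\sum_iu_{i,0}\Big\|^2\le2e^{-n/\tau}\cdot\frac1N\sum_i\|u_{i,0}\|^2 .$$

**Theorem 3.** *Assume C1, C2 and (3). For $\lambda>0$ let $\Omega_n=\{S_n\succeq\lambda NnI\}$. Then for all $n\ge1$,*

$$E\Big[\min\Big\{1,\ \frac{\lambda\sqrt{Nn}}{\sigma}\|\theta_n-\theta^{LS}_n\|\Big\}I_{\Omega_n}\Big]\le C\Big(\sqrt{\frac\tau n}+\frac{\Lambda\tau}{\lambda n}\Big). \tag{6}$$

*Moreover, $\theta_n\to\theta^*$ almost surely on the event $\{\liminf_n\lambda_{\min}(S_n)/n>0\}$.*

**Remark 4.** The quantity $\sigma/(\lambda\sqrt{Nn})$ bounds the root mean square error of $\theta_n^{LS}$ on $\Omega_n$. By (6), the cost of decentralization is negligible on this scale once $n$ is large compared with $(1+\Lambda/\lambda)\tau$. Only collective excitation is used, so no sensor has to identify $\theta^*$ alone.

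**Remark 5.** On undirected graphs of degree at most $d$, one can give each edge the weight $\eta=1/(d+1)$. Then $\tau=8B(d+1)^{1/3}N^{4/3}\le8BN^{5/3}$, which is subquadratic for all degrees. There is no conflict with the lower bound of [18]. That bound is linear in a network condition number, which is of order $N$ in its hard examples.

The next variant needs no knowledge of $N$, $B$ or $\eta$, and remains useful before information can cross the network. For a horizon $n\ge3$, put
$$m=\lfloor n/3\rfloor,\qquad K=\lceil m^{1/4}\rceil,\qquad \ell=\lfloor m/K\rfloor .$$

1. At time $m$, sensor $j$ forms $Q_j=\sum_{k=1}^mH_{j,k}^T[H_{j,k},Y_{j,k}]$.
2. These matrices are averaged with the weights $W(m),\dots,W(2m-1)$ and then frozen.
3. In each of $K$ consecutive slots of length $\ell$, every sensor attaches a fresh key to its frozen matrix and relays the pair with the largest key it has seen.
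4. Sensor $i$ averages the $K$ matrices it holds at the ends of these slots. Writing the result as $[A,b]$, it outputs $\tilde\theta_{i,n}=A^+b$.

**Theorem 6.** *Assume C1 and C2. Assume also that $\sum_{k=1}^mH_{j,k}^TH_{j,k}\succeq\lambda mI$ a.s. for every $j$, where $\lambda>0$. Then for every $i$,*
$$E\|\tilde\theta_{i,n}-\theta^*\|^2\le\frac{\sigma^2}{\lambda^2}\Big(\frac2{Nm}+\frac{2B+3\sqrt{B/\eta}}{m^{7/4}}\Big).$$

## 3. Local properties of the transition matrices

The usual geometric bound on $\Phi(k,s)-\mathbf 1\mathbf 1^T/N$ gives little before a time of order $N^2$. We need to know how far a unit spike has spread at earlier times.

**Lemma 7.** *Under C1, for all $i$ and all $s,j\ge0$,*

$$\|\Phi(s+j,s)e_i\|^2\le\frac1N+3\sqrt{\frac B{\eta(j+1)}}. \tag{7}$$

*The same bound holds for $\|\Phi(s+j,s)^Te_i\|^2$.*

*Proof.* **Step 1.** We first prove the energy inequality of [6]. For a doubly stochastic $W$ and any vector $z$,

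$$\|z\|^2-\|Wz\|^2=\sum_l\sum_{a<b}\omega_{la}\omega_{lb}(z_a-z_b)^2. \tag{8}$$

Consider $B$ consecutive steps starting from a vector $y$. Relabel the sensors so that $y_1\ge\dots\ge y_N$, and put
$$D=\sum_{d<N}(y_d-y_{d+1})^2 .$$
Let $k_d$ be the first of these steps at which an edge joins $\{1,\dots,d\}$ and its complement, in either direction. It exists by C1(c). Until that step is performed, all values in the first set are at least $y_d$, and all values in the second are at most $y_{d+1}$.

Let $z$ be the vector just before step $k$. For $a<b$, set $J=\{d:a\le d<b,\ k_d=k\}$. If $J$ is nonempty, then $z_a\ge y_{\min J}$ and $z_b\le y_{\max J+1}$. In every case, therefore,
$$(z_a-z_b)^2\ge\sum_{d\in J}(y_d-y_{d+1})^2 .$$
At step $k_d$, the receiver $l$ of a crossing edge puts weight at least $\eta$ on each side of the cut, by C1(b). The two weights add up to one, so $\sum_{a\le d<b}\omega_{la}\omega_{lb}\ge\eta/2$. Summing (8) over the $B$ steps shows that the squared norm decreases by at least $\eta D/2$.

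**Step 2.** Suppose now that $y$ is a probability vector, and that $V=\|y\|^2-1/N>0$. For an integer $p\ge1$ put $p'=\min(p,N)$. Then $y_{p'}\le1/p+1/N$, and $y_1-y_{p'}\le\sqrt{(p-1)D}$ by the Cauchy–Schwarz inequality. Since $\|y\|^2\le y_1$,
$$V\le 1/p+\sqrt{(p-1)D}.$$
Taking $p=\lceil2/V\rceil$ gives $V/2\le\sqrt{2D/V}$, that is, $D\ge V^3/8$.

**Step 3.** Start from $e_i$, and let $V_q$ be the value of $V$ after $qB$ steps. The first two steps give $V_{q+1}\le V_q-\eta V_q^3/16$. As long as $V_{q+1}>0$, it follows that $V_{q+1}^{-2}\ge V_q^{-2}+\eta/8$. Since $V_0\le1$,
$$V_q\le\sqrt{8/(\eta(q+1))}.$$
The norm is nonincreasing by (8), and $\lfloor j/B\rfloor+1\ge(j+1)/B$. This proves (7).

The transposed matrices, taken in reverse order, satisfy C1 on the same finite interval. This gives the last assertion. □

## 4. Global behavior of the residuals

Let $r_k$ and $u_k$ be the arrays whose $i$th rows are $r_{i,k}$ and $u_{i,k}$, and put $R_t=r_{tL}$. Since $\mathbf 1^TW(k)=\mathbf 1^T$, equations (4) and (5) yield

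$$U_n-\hat U_n=\mathbf 1^TR_t+(U_n-U_{tL}),\qquad t=\lfloor n/L\rfloor. \tag{9}$$

Write $\rho=1-\alpha$. The transfer at time $tL$, $t\ge1$, replaces $R_t$ by $\rho R_t+\xi_t$, where
$$\xi_t=(\alpha I-g\,e_{\pi_t}e_{\pi_t}^T)R_t.$$
Consequently,

$$R_t=\bar R_t+\sum_{s=1}^{t-1}\rho^{t-1-s}\Phi(tL,sL)\xi_s,\qquad \bar R_t=\sum_{k=0}^{tL}\rho^{\nu(k,t)}\Phi(tL,k)u_k, \tag{10}$$

where $\nu(k,t)$ is the number of $s\ge1$ with $k\le sL<tL$. As $\nu(k,t)\ge(tL-k)/L-1$, we have

$$\rho^{\nu(k,t)}\le2e^{-(tL-k)/\tau}. \tag{11}$$

The next lemma is the main estimate. It controls the randomized recursion by its mean over the elections.

**Lemma 8.** *Assume C1 and (3), and let the inputs be square integrable. Then for all $t\ge0$,*

$$E\|\mathbf 1^TR_t\|^2\le E\|\mathbf 1^T\bar R_t\|^2+2g\alpha\sum_{s=1}^{t-1}\rho^{t-1-s}E\|\bar R_s\|^2 . \tag{12}$$

*Proof.* Let $\mathcal G_t$ be generated by all inputs and by $\pi_1,\dots,\pi_{t-1}$. The array $R_t$ is $\mathcal G_t$-measurable, while $\pi_t$ is uniform and independent of $\mathcal G_t$. Hence $E[\xi_t|\mathcal G_t]=0$. A variance is at most the corresponding second moment, so for any deterministic matrix $A$,

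$$E[\|A\xi_t\|^2|\mathcal G_t]\le\frac{g^2}N\sum_i\|Ae_i\|^2\|r_{i,tL}\|^2\le g\alpha\max_i\|Ae_i\|^2\,\|R_t\|^2. \tag{13}$$

The array $\bar R_t$ is $\mathcal G_1$-measurable and the matrices $\Phi$ are deterministic. Thus the terms in the first identity of (10) are orthogonal in mean square.

Put $m_t=E\|R_t\|^2$ and $\bar m_t=E\|\bar R_t\|^2$. From (13), Lemma 7 and $L\ge NB$ we obtain

$$m_t\le\bar m_t+g\alpha\sum_{s=1}^{t-1}\rho^{2(t-1-s)}h(t-s)\,m_s,\qquad h(j)=\frac1N+\frac3{\sqrt{\eta Nj}}. \tag{14}$$

Define $F_t=\sum_{s=1}^t\rho^{t-s}m_s$, and define $\bar F_t$ in the same way from $\bar m_s$. Inserting (14) and changing the order of summation gives
$$F_t\le\bar F_t+\kappa F_t,\qquad \kappa=g\alpha\sum_{j\ge1}\rho^{j-2}h(j).$$
We have $\rho^{-2}\le4/3$ and $\sum_{j\ge1}\rho^j\le1/\alpha$. Also
$$\sum_{j\ge1}\rho^jj^{-1/2}\le\int_0^\infty e^{-\alpha x}x^{-1/2}dx=\sqrt{\pi/\alpha}.$$
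Therefore, by (3),
$$\kappa\le\frac43\Big(\alpha+\frac{3\sqrt\pi\,g^{3/2}}{N\sqrt\eta}\Big)\le\frac43\Big(\frac18+\frac{3\sqrt\pi}{8^{3/2}}\Big)<\frac12 .$$
Since $F_t$ is finite, $F_t\le2\bar F_t$.

Finally, multiply (10) by $\mathbf 1^T$ and use $\mathbf 1^T\Phi=\mathbf 1^T$. Applying (13) with $A=\mathbf 1^T$ gives, for $t\ge1$,
$$E\|\mathbf 1^TR_t\|^2\le E\|\mathbf 1^T\bar R_t\|^2+g\alpha\sum_{s=1}^{t-1}\rho^{2(t-1-s)}m_s .$$
The last sum is at most $F_{t-1}\le2\bar F_{t-1}$, which proves (12). For $t=0$ we have $R_0=\bar R_0$. □

The requirement $\kappa<1$ is what limits the gain to order $N^{2/3}$. We now show that the tracking error is no larger in order than $\tau$ steps of input.

**Lemma 9.** *Assume C1 and (3), and suppose that $E\|u_{i,k}\|^2\le\mu^2$ for all $i,k$.*

*i) For all $n$, $E\|U_n-\hat U_n\|^2\le CN^2\tau^2\mu^2$.*

*ii) If the $u_{i,k}$ are pairwise orthogonal in mean square, then $E\|U_n-\hat U_n\|^2\le CN\tau\mu^2$.*

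*Proof.* The difference $U_n-U_{tL}$ in (9) has at most $NL\le N\tau$ terms, so it obeys the asserted bound in each case. By (12), it remains to bound

$$E\|\mathbf 1^T\bar R_t\|^2+2g\sup_sE\|\bar R_s\|^2. \tag{15}$$

i) The matrices $\Phi$ are Euclidean contractions. Minkowski's inequality and (11) give $E\|\bar R_s\|^2\le CN\tau^2\mu^2$. Now use $\|\mathbf 1^T\bar R_t\|^2\le N\|\bar R_t\|^2$ and $2g\le N$.

ii) By orthogonality and (11), the first term of (15) is at most $CN\tau\mu^2$. Lemma 7 also gives
$$E\|\bar R_s\|^2\le4N\mu^2\sum_{j\ge0}e^{-2j/\tau}\Big(\frac1N+3\sqrt{\frac B{\eta(j+1)}}\Big)\le C\mu^2\big(\tau+N\sqrt{B\tau/\eta}\big).$$
From (3) we have $g^2B/\eta\le BN^2/g\le\tau$, and hence $g\sqrt{B\tau/\eta}\le\tau$. Together with $g\le N$, this bounds the second term of (15) by $CN\tau\mu^2$. □

## 5. Proofs of the theorems

### 5.1. Averaging

*Proof of Theorem 2.* Let $t=\lfloor n/L\rfloor$. Here $\bar R_s=\rho^{s-1}\Phi(sL,0)u_0$ for $s\ge1$. By (9) and (12), for $t\ge1$,
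$$E\|U_n-\hat U_n\|^2\le\Big(N\rho^{2t-2}+2g\alpha\sum_{s=1}^{t-1}\rho^{t+s-3}\Big)\|u_0\|^2\le(N+2g)\rho^{t-2}\|u_0\|^2 .$$
The final bound also holds for $t=0$, when $\hat U_n=0$. We have $N+2g\le5N/4$ and $\rho^{t-2}\le(8/7)^3e^{-n/\tau}$. Since $(5/4)(8/7)^3<2$, division by $N^2$ gives the assertion. □

### 5.2. Comparison with centralized least squares

*Proof of Theorem 3.* Put
$$Z_n=\sum_{k\le n}\sum_iH_{i,k}^Tv_{i,k},\qquad \Delta_n=S_n-\hat S_n,\qquad \varepsilon_n=Z_n-(\hat b_n-\hat S_n\theta^*).$$
For fixed keys the algorithm is linear in its inputs. Thus $\Delta_n$ is the tracking error for the inputs $H_{i,k}^TH_{i,k}$, and $\varepsilon_n$ is the tracking error for the inputs $H_{i,k}^Tv_{i,k}$. By C2 and Lemma 9,

$$E\|\Delta_n\|^2\le CN^2\tau^2\Lambda^2,\qquad E\|\varepsilon_n\|^2\le CN\tau\sigma^2,\qquad E\|Z_n\|^2\le Nn\sigma^2. \tag{16}$$

By Markov's inequality, the event $\{\|\Delta_n\|>\lambda Nn/2\}$ has probability at most $C\Lambda\tau/(\lambda n)$. On the rest of $\Omega_n$, the symmetric matrix $\hat S_n$ satisfies $\hat S_n\succeq(\lambda Nn/2)I$, and
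$$\theta_n-\theta_n^{LS}=\hat S_n^{-1}(Z_n-\varepsilon_n)-S_n^{-1}Z_n=\hat S_n^{-1}(\Delta_nS_n^{-1}Z_n-\varepsilon_n).$$
On this event, therefore,
$$\frac{\lambda\sqrt{Nn}}\sigma\|\theta_n-\theta_n^{LS}\|\le\frac{2\|\Delta_n\|\|Z_n\|}{\sigma\lambda(Nn)^{3/2}}+\frac{2\|\varepsilon_n\|}{\sigma\sqrt{Nn}}.$$
The Cauchy–Schwarz inequality and (16) yield (6).

By (16), $\sum_nn^{-2}E(\|\Delta_n\|^2+\|\varepsilon_n\|^2)<\infty$. Hence $\Delta_n/n\to0$ and $\varepsilon_n/n\to0$ a.s. Also $Z_n/n\to0$ a.s., by the strong law for orthogonal variables with bounded second moments. On the stated event, $\hat S_n/n$ is eventually uniformly positive definite. Thus $\theta_n-\theta^*=\hat S_n^{-1}(Z_n-\varepsilon_n)\to0$. □

### 5.3. The rate uniform in the network size

*Proof of Theorem 6.* Fix $i$. Let $P_t$ be the deterministic set of sensors whose information can reach $i$ during the $t$th slot, $1\le t\le K$. Applying C1(c) backwards in time gives
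$$|P_t|\ge\min\{N,\ 1+\lfloor\ell/B\rfloor\}\ge\min\{N,\ m^{3/4}/(2B)\}.$$
At the end of the slot, sensor $i$ holds the frozen matrix of the member $x_t$ of $P_t$ with the largest key. The $x_t$ are independent, and $x_t$ is uniform on $P_t$.

With $\Psi=\Phi(2m,m)$, the final matrix at $i$ is $[A,b]=\sum_jw_jQ_j$, where
$$w=\frac1K\sum_{t=1}^K\Psi^Te_{x_t}.$$
This is a probability vector independent of the data. Since $\Psi^T$ is a contraction, $\|Ew\|^2\le\max_t|P_t|^{-1}$. By independence of the $x_t$ and Lemma 7,
$$E\|w-Ew\|^2\le\frac1K\Big(\frac1N+3\sqrt{\frac B{\eta m}}\Big).$$
Consequently,
$$E\|w\|^2\le2/N+(2B+3\sqrt{B/\eta})\,m^{-3/4}.$$
Finally, $A\succeq\lambda mI$ and
$$\tilde\theta_{i,n}-\theta^*=A^{-1}\sum_jw_j\sum_{k\le m}H_{j,k}^Tv_{j,k}.$$
By C2, the mean square error is at most $(\lambda m)^{-2}m\sigma^2E\|w\|^2$. □

## 6. Lower bounds on the ring

We now examine the effect of the network size in a simple example. Let $N\ge3$ sensors form a fixed ring. The matrix $W$ has diagonal entries $1/2$ and gives weight $1/4$ to each neighbor. Let $Y_{i,k}=\theta^*+v_{i,k}$, with independent standard normal noises, and let $Y_k$ be the vector of observations at time $k$. Consider

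$$y_0=0,\qquad y_k=(W-\beta_kI)y_{k-1}+\gamma_kY_k, \tag{17}$$

with deterministic gains of either of two kinds:

- $\beta_k=\gamma_k\in[1/k,1]$, the consensus plus innovations recursion, which includes the algorithm of [1] without truncations;
- $\beta_k=0$ and $\gamma_k=1$, running consensus on the accumulated observations [19].

**Theorem 10.** *Let $\zeta$ be a random element independent of the observations, whose law does not depend on $\theta^*$. Let $\mathcal A=\mathcal A(\zeta)$ be a set of at most $K$ sensors, where $K\ge1$. Let $\hat\theta$ be any measurable function of $\zeta$ and $\{y_{i,k}:i\in\mathcal A,\ k\le n\}$. Then for some $\theta^*\in[0,1]$,*
$$P\Big(|\hat\theta-\theta^*|\ge\frac1{16\,K^{1/2}n^{3/4}}\Big)\ge\frac14 .$$

*Proof.* Fix $\zeta$. We construct an input of small energy which, as seen from $\mathcal A$, is indistinguishable from a constant input.

Put $p=\lceil\sqrt n/2\rceil$. Let $\chi$ be the indicator of the sensors within distance $2p$ of $\mathcal A$, extended periodically to $\mathbb Z$. Obtain $\psi$ by applying twice to $\chi$ the moving average over $\{-p,\dots,p\}$. Then $0\le\psi\le1$, $\psi=1$ on $\mathcal A$, and $\psi$ vanishes beyond distance $4p$ from $\mathcal A$. Its second difference at $i$ equals
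$$(2p+1)^{-2}\big[\chi(i+2p+1)-2\chi(i)+\chi(i-2p-1)\big].$$
Hence all entries of $(I-W)\psi$ are at most $1/n$ in absolute value.

The response of (17) to the constant input $Y_k=\mathbf 1$ is $c_k\mathbf 1$, where $c_0=0$ and $c_k=(1-\beta_k)c_{k-1}+\gamma_k$. For both kinds of gains, $0\le c_{k-1}/\gamma_k\le k$. Define
$$f_k=\psi+\frac{c_{k-1}}{\gamma_k}(I-W)\psi .$$
Substitution in (17) shows that the response to the input $f_k$ is $c_k\psi$. The two responses agree on $\mathcal A$.

For $k\le n$, the vector $f_k$ has at most $K(8p+3)\le15K\sqrt n$ nonzero entries, each at most $2$ in absolute value. Thus
$$\sum_{k\le n}\|f_k\|^2\le60Kn^{3/2}.$$
Set $\delta=(60Kn^{3/2})^{-1/2}$. The trajectories on $\mathcal A$ have the same law under $\theta^*=\delta$ as they would if $Y_k$ had mean $\delta f_k$. By data processing, their Kullback–Leibler divergence from the law under $\theta^*=0$ is at most $\frac12\delta^2\sum_k\|f_k\|^2\le\frac12$.

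This bound is uniform in $\zeta$, so it also holds for the joint laws of $\zeta$ and the trajectories. By Pinsker's inequality their total variation distance is at most $1/2$. Therefore $P(|\hat\theta-\theta^*|\ge\delta/2)\ge1/4$ for at least one $\theta^*\in\{0,\delta\}$. Since $2\sqrt{60}<16$, the theorem follows. □

Suppose that, for a fixed $c>0$, such an estimator has error below $c(Nn)^{-1/2}$ with probability greater than $3/4$ for all $\theta^*\in[0,1]$. Theorem 10 then forces
$$K\sqrt n\ge N/(256c^2).$$
This has two consequences.

**Local processing.** For $K=1$, the transient time is at least of order $N^2$, and the worst-case mean square error is at least of order $n^{-3/2}$. This covers any processing of a sensor's own iterates, including Polyak–Ruppert averaging. Theorems 3 and 6 improve these orders to $N^{4/3}$ and $n^{-7/4}$.

**Successive broadcasts.** A broadcast to the whole ring takes $\lfloor N/2\rfloor$ steps. Suppose that broadcasts are made one after another, by sensors chosen independently of the data. A sensor then has access to at most $K\le1+3n/N$ trajectories, and the transient time is at least of order $N^{4/3}$. This holds even if each broadcast carries an entire trajectory.

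The algorithm of Section 2.3 belongs to the latter class. In this example $\hat S_n$ does not depend on the observations. For the inputs $Y_{i,k}$, with $y$ the running consensus,
$$r_k=y_k-\sum_{t\ge1:\ tL<k}\Phi(k,tL)e_{\pi_t}a_t .$$
By induction, $a_t$ is a function of the elections and of the values $y_{\pi_s,sL}$, $s\le t$. Its exponent is therefore optimal in this class.

## 7. Concluding remarks

For deterministic, uniformly jointly connected graphs with doubly stochastic weights bounded below, the quadratic cost of averaging can be avoided. One over-relaxed transfer per network traversal reduces the time constant to order $N^{4/3}$. Under C2 and collective excitation, the same order holds for the time needed to match centralized least squares.

Theorem 10 is not a lower bound for all algorithms. The finite speed of information gives a general lower bound of order $N$. On fixed undirected graphs, averaging in a time of that order is possible [8]. For arbitrary switching and short messages, whether $4/3$ can be lowered to $1$ is not settled here. Other open cases are graphs that react to the random keys, weights that are not doubly stochastic, and noisy links.
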